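# An Analytic Center Cutting Plane Method With Congruence Cuts For Semidefinite Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Γ be a convex set of $m\times m$ symmetric matrices with eigenvalues in $[0,1]$, given by a separation oracle and containing a Frobenius ball of radius $\epsilon$. Sun, Toh and Zhao proved that an analytic center cutting plane method finds a point of Γ in $O^*(m^3/\epsilon^2)$ Newton steps. We modify their method by adding a weighted barrier and applying a congruence transformation to each cut. Given $\epsilon$ and a *congruence radius* $\rho\in[\epsilon/6,1/6]$, the new method needs $O(m\rho^{-2}\ln(2+\rho/\epsilon))$ cuts and Newton steps. Here $\rho$ is such that the maps $Y\mapsto TYT$, with $T$ symmetric and $\|T-I\|_F\le\rho$, keep the concentric ball of radius $\epsilon/2$ inside Γ. The value $\rho=\epsilon/6$ always qualifies and gives $O(m/\epsilon^2)$. Near the boundary of the semidefinite cone $\rho$ can be much larger: on some instances our bound is $O(m\ln m)$, while the best general cutting plane bound is at least of order $m^2\ln m$. For large $m$, $\rho\le10^{-4}$ and $\epsilon\ge m^{-O(1)}$, our bound is optimal among all randomized algorithms up to a factor $O(\ln\ln m)$, provided that it is at most $m^2$.

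**Keywords:** Analytic center, cutting plane methods, semidefinite feasibility, oracle complexity.

**AMS subject classification:** 90C22, 90C25, 90C60

## 1 Introduction

### 1.1 Motivation

Write $\mathcal S^m$ for the space of symmetric $m\times m$ matrices and $\mathcal S^m_+$ for the positive semidefinite cone. The semidefinite feasibility problem (SFP) asks for a point of a convex set $\Gamma\subset\{Y:0\preceq Y\preceq I\}$ that is accessible only through an oracle. At $\hat Y\in\mathcal S^m_+$ the oracle reports that $\hat Y\in\Gamma$, or gives a nonzero $A\in\mathcal S^m$ with $A\bullet Y\le A\bullet\hat Y$ for all $Y\in\Gamma$. A typical instance is the search for a common Lyapunov matrix of a very large family of linear systems [3].

Sun, Toh and Zhao [16] extended the analytic center cutting plane method of Goffin, Luo and Ye [6] to this problem. Their method keeps all cuts, has positive definite iterates, and takes at most four Newton steps per cut. If Γ contains a Frobenius ball of radius $\epsilon$, it stops within $O^*(m^3/\epsilon^2)$ Newton steps, where $O^*$ hides lower order factors. Later versions allow multiple cuts [17], deep cuts [5] and semidefinite cuts [15].

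Methods for general convex sets need fewer oracle calls. The perceptron [13] needs $O(m/\epsilon^2)$. Polylogarithmic dependence on $1/\epsilon$ was obtained with analytic centers and deletion of cuts in [1], and the methods of [18, 9, 7] need $O(m^2\ln(m/\epsilon))$ calls. The sharpest general result we know is due to Obozov and Gasnikov [14, Theorem 2.3]. In dimension $n$, if the center of the ball is within distance $D$ of the starting point, their method makes $O(1+n\ln(1+D^2/(n\epsilon^2)))$ calls, and they show that this order is optimal. For SFP their bound is

$$O\Big(m^2\ln\Big(1+\frac1{m\epsilon^2}\Big)\Big).\tag{1.1}$$

The radius $\epsilon$ can be a poor measure of the difficulty of SFP. It is small whenever all solutions are nearly singular, however insensitive the constraints may be. Congruences $Y\mapsto TYT$ preserve the semidefinite cone, so near singularity does not prevent them from staying in Γ. We therefore also use a radius $\rho$ that measures how far $T$ may be from the identity (Definition 1.1). Our main result, Theorem 5.3, is an analytic center cutting plane method that takes $\epsilon$ and $\rho$ as input and needs

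$$O\Big(\frac m{\rho^2}\ln\Big(2+\frac\rho\epsilon\Big)\Big)\tag{1.2}$$

cuts and Newton steps. It retains the three features of [16] listed above.

No new assumption is involved, because $\rho=\epsilon/6$ is always allowed. This choice lowers $O^*(m^3/\epsilon^2)$ to $O(m/\epsilon^2)$, an order already known for the perceptron. The advance over (1.1) comes from larger $\rho$. For the same ball and $\rho\ge\epsilon$, (1.2) is smaller than (1.1) by a factor of order at least $\min\{\rho/\epsilon,m\rho^2\}$. In Example 6.2 the bound of [16] is at least of order $m^5$, the bound (1.1) is at least of order $m^2\ln m$, and ours is $O(m\ln m)$. Theorem 7.4 shows that (1.2) is nearly optimal in the range stated in the abstract. When $\rho$ is well below $m^{-1/2}$, (1.1) is the better bound, and alternating the two methods attains the minimum.

Sections 2–5 follow the scheme of [6, 16], and Sections 3 and 4 only transfer results of [16] to our potential function. Removing the dimension from an analytic center estimate by a heavily weighted regularizing term is an idea of Nesterov [11]; see also [12]. Requiring a whole family of perturbations of a point to be feasible is the viewpoint of robust optimization [2]. Our lower bound uses hidden random signs in the manner of [10, 4]. To our knowledge, the new elements are the transformed cut of Lemma 2.1, the bound (1.2), and the multiscale construction of Section 7.

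### 1.2 Notations and Assumptions

We write $A\bullet Y=\operatorname{tr}(A^TY)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Gradients and Hessians on $\mathcal S^m$ are taken with respect to $\bullet$. For $W\succ0$ and $A\in\mathcal S^m$, put

$$|A|_W:=\|W^{1/2}AW^{1/2}\|_F .$$

The assumptions are those of [16].

**A1:** $\Gamma\subset\mathcal S^m$ is convex.

**A2:** There are $Y^\epsilon\in\mathcal S^m$ and $\epsilon>0$ with $\{Y\in\mathcal S^m:\|Y-Y^\epsilon\|_F\le\epsilon\}\subset\Gamma$.

**A3:** $\Gamma\subset\Omega_0:=\{Y:0\preceq Y\preceq I\}$.

The ball in A2 need not be a largest one. Considering $Y^\epsilon\pm\epsilon uu^T$ for unit vectors $u$ gives

$$\epsilon I\preceq Y^\epsilon\preceq(1-\epsilon)I.\tag{1.3}$$

**Definition 1.1** *A number $\rho\in[\epsilon/6,1/6]$ is a* congruence radius *for the ball in A2 if $TYT\in\Gamma$ for all $Y,T\in\mathcal S^m$ with*

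$$\|Y-Y^\epsilon\|_F\le\epsilon/2,\qquad\|T-I\|_F\le\rho .$$

For such $Y$ and $T$ we have $\|Y\|_2\le1$, so $\|TYT-Y\|_F\le2\rho+\rho^2\le3\rho$. Hence $\epsilon/6$ is always a congruence radius.

Section 2 presents the transformed cut and the method. Sections 3 and 4 show that four Newton steps restore centrality after each cut. Section 5 proves (1.2) and gives a version that needs neither $\epsilon$ nor $\rho$. Section 6 describes problems with a large congruence radius, and Section 7 proves the lower bound.

## 2 An analytic center method with congruence cuts

Given $\epsilon>0$ and $\rho\in[\epsilon/6,1/6]$, set

$$\sigma:=\frac{\epsilon}{6\rho},\qquad\mu:=\Big\lceil\frac9{\rho^2}\Big\rceil .$$

Let $Y\in\mathcal S^m$ satisfy $W:=Y+\sigma I\succ0$, and let $A\in\mathcal S^m$ be nonzero. The *congruence cut* of $A$ at $Y$ is the matrix $B$ defined by

$$EW+WE=\frac{2\rho}{|A|_W}\,WAW,\qquad B:=(I+E)A(I+E).\tag{2.1}$$

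The first equation has a unique solution $E\in\mathcal S^m$, which is obtained by diagonalizing $W$.

**Lemma 2.1** *The matrix $B$ is nonzero. If $\rho$ is a congruence radius and $A\bullet X\le A\bullet Y$ for all $X\in\Gamma$, then*

$$B\bullet(Y-Y^\epsilon)\ \ge\ \rho\,|B|_W.\tag{2.2}$$

**Proof.** Scale $A$ so that $|A|_W=1$, and use an orthonormal basis in which $W=\operatorname{diag}(w_1,\dots,w_m)$. Put

$$T=I+E,\qquad\tilde A=W^{1/2}AW^{1/2},\qquad\tilde E=W^{-1/2}EW^{1/2}.$$

Then $\|\tilde A\|_F=1$, and (2.1) gives

$$E_{ij}=\frac{2\rho\sqrt{w_iw_j}}{w_i+w_j}\tilde A_{ij},\qquad\tilde E_{ij}=\frac{2\rho w_j}{w_i+w_j}\tilde A_{ij}.$$

Thus $|E_{ij}|\le\rho|\tilde A_{ij}|$ and $\tilde E_{ij}^2+\tilde E_{ji}^2\le4\rho^2\tilde A_{ij}^2$. It follows that

$$\|E\|_F\le\rho,\qquad\|\tilde E\|_F\le\sqrt2\rho,\qquad\tilde E+\tilde E^T=2\rho\tilde A .$$

In particular $T$ is invertible, so $B\ne0$.

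We have $W^{1/2}BW^{1/2}=(I+\tilde E)^T\tilde A(I+\tilde E)$. Taking norms gives $|B|_W\le(1+\sqrt2/6)^2<5/3$. Taking traces gives

$$B\bullet W-A\bullet W=2\rho+\operatorname{tr}(\tilde E^T\tilde A\tilde E)\ \ge\ 2\rho-2\rho^2\ \ge\ \tfrac53\rho\ \ge\ \rho|B|_W.\tag{2.3}$$

Next let $F=\sigma(I-T^{-2})$. For $|x|\le1/6$ we have $|1-(1+x)^{-2}|=|x|(2+x)/(1+x)^2\le3|x|$. Hence $\|F\|_F\le3\sigma\rho=\epsilon/2$, and Definition 1.1 yields

$$T(Y^\epsilon+\sigma I)T-\sigma I=T(Y^\epsilon+F)T\in\Gamma .$$

Applying the hypothesis on $A$ to this point gives $B\bullet(Y^\epsilon+\sigma I)\le A\bullet W$. Together with (2.3), this is (2.2). □

The method uses $B$ in place of $A$. Suppose that congruence cuts $B_1,\dots,B_k$ have been formed at $Y_0,\dots,Y_{k-1}$. Define the slacks and the working set by

$$s_i(Y):=B_i\bullet(Y_{i-1}-Y),\qquad\Omega_k:=\{Y\in\Omega_0:s_i(Y)\ge0,\ i=1,\dots,k\}.$$

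On the interior of $\Omega_k$ define the *potential function*

$$\phi_k(Y):=\phi_0(Y)-\sum_{i=1}^k\ln s_i(Y),$$

where

$$\phi_0(Y):=-\ln\det Y-\ln\det(I-Y)-\mu\ln\det(Y+\sigma I)-\mu\ln\det((1+\sigma)I-Y).$$

The minimizer of $\phi_k$ is the (weighted) analytic center of $\Omega_k$, and $\phi_k(\Omega_k)$ denotes the minimum value. Since $\nabla\phi_0(I/2)=0$, the analytic center of $\Omega_0$ is $I/2$.

**The method**

**Step 0.** Put $k=0$ and $Y_0=I/2$.

**Step 1.** Call the oracle at $Y_k$, and stop if $Y_k\in\Gamma$. Otherwise let $B_{k+1}$ be the congruence cut at $Y_k$ of the returned matrix. This defines $\Omega_{k+1}$ and $\phi_{k+1}$.

**Step 2.** With $H_k=\nabla^2\phi_k(Y_k)$, compute

$$r_k=(B_{k+1}\bullet H_k^{-1}B_{k+1})^{1/2},\qquad\bar Y=Y_k-\frac{1}{\sqrt2\,r_k}H_k^{-1}B_{k+1}.$$

**Step 3.** Starting from $\bar Y$, take four Newton steps $Y\mapsto Y-[\nabla^2\phi_{k+1}(Y)]^{-1}\nabla\phi_{k+1}(Y)$, and call the result $Y_{k+1}$. Increase $k$ by one and return to Step 1.

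**Remarks.** A congruence cut may remove points of Γ. The analysis needs only that it keeps $Y^\epsilon$, with the margin (2.2). That margin is measured in a norm attached to the current iterate, and it holds even when this iterate is far from $Y^\epsilon$. The Newton systems have order $m(m+1)/2$, as in [16].

## 3 The dual Newton procedure for the weighted potential

Fix $k$ and write $\phi=\phi_k$ and $\Omega=\Omega_k$. As $\mu$ is an integer, $\phi(Y)=-\ln\det\mathcal M(Y)$ for an affine block diagonal matrix $\mathcal M(Y)$. Its blocks are $Y$, $I-Y$, the slacks $s_i(Y)$, and $\mu$ copies each of $Y+\sigma I$ and $(1+\sigma)I-Y$. A point $Y$ is interior to $\Omega$ exactly when $\mathcal M(Y)\succ0$.

**Definition 3.1** *For an interior point $Y$, let*

$$\|X\|_Y:=(X\bullet\nabla^2\phi(Y)X)^{1/2},\qquad\|G\|_Y^*:=\max\{G\bullet X:\|X\|_Y\le1\}.$$

*The Newton decrement is $\delta(Y):=\|\nabla\phi(Y)\|_Y^*$. We write $\delta_k$ when the index matters.*

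**Lemma 3.2** *Let $Y$ be an interior point, $D\in\mathcal S^m$, and $t=\|D\|_Y$.*

*(a) If $Y+D$ is interior, then $\phi(Y+D)\ge\phi(Y)+(1-\delta(Y))t-\ln(1+t)$.*

*(b) If $t<1$, then $Y+D$ is interior, $\|G\|^*_{Y+D}\le(1+t)\|G\|^*_Y$ for all $G\in\mathcal S^m$, and*

$$\|\nabla\phi(Y+D)-\nabla\phi(Y)-\nabla^2\phi(Y)D\|^*_{Y+D}\le t^2 .$$

**Proof.** A fixed congruence of $\mathcal M$ changes $\phi$ by a constant. We may therefore assume that $\mathcal M(Y+X)=I+\mathcal L(X)$ with $\mathcal L$ linear. Put $Q=\mathcal L(D)$. Then

$$\nabla\phi(Y)\bullet X=-I\bullet\mathcal L(X),\qquad X\bullet\nabla^2\phi(Y)D=Q\bullet\mathcal L(X),\qquad\|X\|_Y=\|\mathcal L(X)\|_F .$$

In particular $\|Q\|_F=t$.

(a) Each eigenvalue $q$ of $Q$ lies in $(-1,t]$, so

$$q-\ln(1+q)=q^2\int_0^1\frac{u\,du}{1+uq}\ \ge\ q^2\int_0^1\frac{u\,du}{1+ut}.$$

Summing over the eigenvalues gives $\phi(Y+D)-\phi(Y)-\nabla\phi(Y)\bullet D\ge t-\ln(1+t)$. Finally, $\nabla\phi(Y)\bullet D\ge-\delta(Y)t$.

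(b) Here $0\prec I+Q\preceq(1+t)I$. With $P=(I+Q)^{-1/2}$ we have

$$\nabla\phi(Y+D)\bullet X=-P^2\bullet\mathcal L(X),\qquad\|X\|_{Y+D}=\|P\mathcal L(X)P\|_F\ge\frac{\|X\|_Y}{1+t}.$$

This proves the comparison of the dual norms. Since $P^2-I+Q=PQ^2P$,

$$\big(\nabla\phi(Y+D)-\nabla\phi(Y)-\nabla^2\phi(Y)D\big)\bullet X=-Q^2\bullet P\mathcal L(X)P\le t^2\|X\|_{Y+D}.\qquad\square$$

**Theorem 3.3** *If $Y$ is interior and $\delta(Y)<1$, then its Newton iterate $Y_+$ is interior and $\delta(Y_+)\le\delta(Y)^2$.*

**Proof.** Apply Lemma 3.2(b) to the Newton direction $D$. It satisfies $\|D\|_Y=\delta(Y)$ and $\nabla\phi(Y)+\nabla^2\phi(Y)D=0$. □

## 4 Recovery of an approximate center in $\Omega_{k+1}$

The point $\bar Y$ of Step 2 is constructed as in [16, Theorem 4.1]. We check that the weight $\mu$ has no effect on the number of Newton steps needed afterwards.

**Lemma 4.1** *If $Y_k$ is interior to $\Omega_k$ and $\delta_k(Y_k)\le1/15$, then $\bar Y$ is interior to $\Omega_{k+1}$ and $\delta_{k+1}(\bar Y)<0.8$.*

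**Proof.** All local norms in this proof refer to $\phi_k$. Put $B=B_{k+1}$, $\beta=1/\sqrt2$ and $D=\bar Y-Y_k$. Then $\|D\|_{Y_k}=\beta$ and $s_{k+1}(\bar Y)=\beta r_k>0$. By Lemma 3.2(b), $\bar Y$ is interior to $\Omega_{k+1}$, and

$$\nabla\phi_k(\bar Y)=\nabla\phi_k(Y_k)-\frac{\beta}{r_k}B+R,\qquad\|R\|^*_{\bar Y}\le\frac12 .$$

Adding the gradient $B/(\beta r_k)$ of the new logarithmic term gives

$$\nabla\phi_{k+1}(\bar Y)=\nabla\phi_k(Y_k)+R+\frac{B}{2\beta r_k}.$$

For $X\in\mathcal S^m$ let $a=\|X\|_{\bar Y}$ and $b=|B\bullet X|/(\beta r_k)$. Then $X\bullet\nabla^2\phi_{k+1}(\bar Y)X=a^2+b^2$. By Lemma 3.2(b) again,

$$\nabla\phi_{k+1}(\bar Y)\bullet X\le\Big(\frac{1+\beta}{15}+\frac12\Big)a+\frac b2 .$$

The Cauchy–Schwarz inequality now gives $\delta_{k+1}(\bar Y)^2\le0.614^2+0.25<0.64$. □

**Theorem 4.2** *For any input with $0<\epsilon/6\le\rho\le1/6$, the method is well defined. Every $Y_k$ is interior to $\Omega_k$ and satisfies $\delta_k(Y_k)\le1/15$.*

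**Proof.** We have $\delta_0(Y_0)=0$, and every congruence cut is nonzero. If the assertion holds for $k$, then Lemma 4.1 and Theorem 3.3 show that $Y_{k+1}$ is interior and $\delta_{k+1}(Y_{k+1})\le0.8^{16}<1/15$. □

## 5 Potential increment and complexity

We bound $\phi_k(\Omega_k)$ from below and from above. The same sum $\sum_i\ln r_i$ appears in both bounds and cancels. In [16] this sum has to be estimated, and that is where the dimension $m(m+1)/2$ enters.

**Lemma 5.1** *Whenever a cut is generated at $Y_k$, we have $\phi_{k+1}(\Omega_{k+1})\ge\phi_k(\Omega_k)-\ln r_k$.*

**Proof.** Let $Y$ be interior to $\Omega_{k+1}$, and let $t=\|Y-Y_k\|_{Y_k}$ in the norm of $\phi_k$. Then $0<s_{k+1}(Y)\le r_kt$. By Lemma 3.2(a) and Theorem 4.2,

$$\phi_{k+1}(Y)\ge\phi_k(Y_k)-\ln r_k+\tfrac{14}{15}t-\ln(t(1+t)).$$

The concave function $\ln(t(1+t))$ lies below its tangent at $t=9/5$. Since $\ln5.04<23/14$,

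$$\ln(t(1+t))\le\ln5.04-\tfrac{23}{14}+\tfrac{115}{126}t\le\tfrac{14}{15}t .$$

The lemma follows because $\phi_k(Y_k)\ge\phi_k(\Omega_k)$. □

**Lemma 5.2** *Let $\rho$ be a congruence radius. After $k$ cuts, $Y^\epsilon$ is interior to $\Omega_k$ and*

$$\phi_k(\Omega_k)\le\phi_0(Y^\epsilon)-\sum_{i=0}^{k-1}\ln r_i-k\ln3 .$$

**Proof.** Fix $i<k$ and put $W=Y_i+\sigma I$. The term $-\mu\ln\det(Y+\sigma I)$ of the potential gives

$$X\bullet H_iX\ge\mu\|W^{-1/2}XW^{-1/2}\|_F^2\qquad(X\in\mathcal S^m).$$

Passing to dual norms yields $r_i\le|B_{i+1}|_W/\sqrt\mu\le\rho|B_{i+1}|_W/3$. By Lemma 2.1, $s_{i+1}(Y^\epsilon)\ge3r_i>0$. Together with (1.3), this shows that $Y^\epsilon$ is interior. The bound follows from $\phi_k(\Omega_k)\le\phi_k(Y^\epsilon)$. □

**Theorem 5.3** *Assume A1–A3, and let $\rho$ be a congruence radius. With input $\epsilon$ and $\rho$, the method finds a point of Γ after at most*

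$$N(\epsilon,\rho):=m\ln\frac1\epsilon+m\Big\lceil\frac9{\rho^2}\Big\rceil\ln\Big(1+\frac{3\rho}{2\epsilon}\Big)=O\Big(\frac m{\rho^2}\ln\Big(2+\frac\rho\epsilon\Big)\Big)$$

*cuts and $4N(\epsilon,\rho)$ Newton steps. All iterates satisfy $0\prec Y\prec I$. The choice $\rho=\epsilon/6$ is always valid and gives $O(m/\epsilon^2)$.*

**Proof.** If $k$ cuts have been generated, Lemmas 5.1 and 5.2 give

$$k\ln3\le\phi_0(Y^\epsilon)-\phi_0(I/2).$$

An eigenvalue $\lambda$ of $Y^\epsilon$ contributes

$$\ln\frac1{4\lambda(1-\lambda)}+\mu\ln\frac{(\sigma+1/2)^2}{(\lambda+\sigma)(1+\sigma-\lambda)}$$

to the right-hand side. By (1.3), the first term is at most $\ln(1/\epsilon)$. The denominator in the second term is at least $\sigma(1+\sigma)$, so that term is at most

$$\mu\ln\Big(1+\frac1{4\sigma}\Big)=\mu\ln\Big(1+\frac{3\rho}{2\epsilon}\Big).$$

Hence $k\le N(\epsilon,\rho)$. The order estimate uses $\ln(1/\epsilon)\le\ln(1/\rho)+\ln(2+\rho/\epsilon)$. The remaining assertions follow from Section 4 and the observation after Definition 1.1. □

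The method of [16] does not need to know $\epsilon$. Restarts give our method the same property.

**Corollary 5.4** *There is a restarted version of the method that takes neither $\epsilon$ nor $\rho$ as input and has the following property under A1–A3. For every ball as in A2 and every congruence radius $\rho$ for it, the numbers of cuts and Newton steps are*

$$O\big(m\rho^{-2}\Lambda\ln^2(2+\Lambda)\big),\qquad\Lambda:=\ln(2+\rho/\epsilon).$$

*In particular, they are $O(m/\epsilon^2)$.*

**Proof.** For $i\ge0$ and $j\ge1$, let run $(i,j)$ be the method with input

$$\hat\rho=2^{-i}/6,\qquad\hat\epsilon=6\hat\rho\,2^{-2^j},$$

abandoned as soon as it exceeds $N(\hat\epsilon,\hat\rho)=O(m4^i2^j)$ cuts. Each run is well defined by Theorem 4.2.

Proceed in rounds $h=1,2,\dots$. In round $h$, for each $j$ with $j^22^j\le4^h$, perform run $(i,j)$ with the largest $i$ such that $4^ij^22^j\le4^h$. Since $\sum_jj^{-2}<\infty$, the round uses $O(m4^h)$ cuts.

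Let $i^*\ge0$ and $j^*\ge1$ be least with $2^{-i^*}/6\le\rho$ and $2^{-2^{j^*}}\le\epsilon/(6\rho)$. A run $(i,j^*)$ with $i\ge i^*$ has $\hat\rho\le\rho$ and $\hat\epsilon\le\epsilon$. Thus $\hat\rho$ is a congruence radius for the ball of radius $\hat\epsilon$ about $Y^\epsilon$, and the run succeeds by Theorem 5.3. Such a run occurs in the first round with $4^h\ge4^{i^*}(j^*)^22^{j^*}$. The bound follows from $4^{i^*}=O(\rho^{-2})$ and $2^{j^*}=O(\Lambda)$. □

**Remark.** Congruence cuts can also be used without storing them, through log-determinant updates of the kind studied in [8]. Start from $W=(1+\sigma)I$, and at each step put $Y=W-\sigma I$. If $u^TYu\le0$ for a unit vector $u$, take $A=-uu^T$. Otherwise call the oracle at $Y$, and stop if it accepts. Form $B$ by (2.1), scale it so that $|B|_W=1$, and set $W_+^{-1}=W^{-1}+\frac\rho2B\succ0$.

To analyze this, let $W^\epsilon=Y^\epsilon+\sigma I$ and

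$$\Psi(W)=W^{-1}\bullet W^\epsilon-\ln\det(W^{-1}W^\epsilon)-m\ \ge\ 0 .$$

Initially $\Psi\le m\ln(1+1/\sigma)$. By (2.2) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\Psi(W_+)-\Psi(W)\le\tfrac\rho2B\bullet(W^\epsilon-W)+\tfrac{\rho^2}4\le-\tfrac{\rho^2}4 .$$

The number of updates therefore also obeys (1.2). Each needs one eigenvalue decomposition of order $m$ and $O(m^3)$ further operations.

## 6 Problems with a large congruence radius

For a large congruence radius it is enough that one solution, possibly singular, be stable under congruences.

**Theorem 6.1** *Assume A1 and A3. Let $Z\in\mathcal S^m$ be nonzero and let $0<\theta\le1$. Suppose that $SZS^T\in\Gamma$ for every $S\in\mathbb R^{m\times m}$ with $\|S-I\|_F\le\theta$. Then A2 holds for a ball of radius $\epsilon=\theta^3\|Z\|_2/(81m)$ with congruence radius $\rho=\theta/9$. With this input, the method needs*

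$$O\Big(\frac m{\theta^2}\ln\frac{2m}{\theta\|Z\|_2}\Big)$$

*cuts and Newton steps.*

**Proof.** Let $\mathcal C(a)$ be the set of $Y\in\mathcal S^m$ such that $SYS^T\in\Gamma$ whenever $\|S-I\|_F\le a$. It is a convex subset of Γ. For $a\le1$, a product of two such matrices $S$ lies within distance $3a$ of $I$. Hence

$$Y\in\mathcal C(3a),\quad\|S-I\|_F\le a\quad\Longrightarrow\quad SYS^T\in\mathcal C(a).\tag{6.1}$$

Let $u$ be a unit eigenvector for the largest eigenvalue of $Z$, and let $e_1,\dots,e_m$ be the standard basis. Average $SZS^T$ over the $2m$ matrices $S=I\pm\frac\theta3e_iu^T$. By (6.1) and convexity,

$$Y^\epsilon:=Z+\omega I\in\mathcal C(\theta/3),\qquad\omega:=\frac{\theta^2\|Z\|_2}{9m}.$$

Let $F\in\mathcal S^m$ with $\|F\|_F\le\epsilon=\theta\omega/9$. Put $M=(Y^\epsilon+F)^{1/2}$ and $M_0=(Y^\epsilon)^{1/2}\succeq\sqrt\omega I$. Taking the inner product of

$$M(M-M_0)+(M-M_0)M_0=F$$

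with $M-M_0$ gives $\|M-M_0\|_F\le\|F\|_F/\sqrt\omega$. Thus $S=MM_0^{-1}$ satisfies $\|S-I\|_F\le\theta/9$ and $SY^\epsilon S^T=Y^\epsilon+F$. By (6.1), the whole ball lies in $\mathcal C(\theta/9)$. Now apply Theorem 5.3. □

For instance, the hypothesis holds if $Z=XX^T$ for a nonzero $m\times p$ matrix $X$, and $(X+F)(X+F)^T\in\Gamma$ whenever $\|F\|_F\le\theta$. Indeed, A3 gives $\|X\|_2\le1$, so $\|SX-X\|_F\le\|S-I\|_F$. There is no restriction on $p$.

**Example 6.2** Let $m$ be even, let $P$ be an unknown orthogonal projection of rank $m/2$, and let

$$\Gamma=\operatorname{conv}\{\tfrac14SPS^T:\|S-I\|_F\le1\}\subset\Omega_0 .$$

Theorem 6.1 gives $O(m\ln m)$ cuts and Newton steps.

On the other hand, $(I-P)\bullet SPS^T=\|(I-P)(S-I)P\|_F^2\le1$, so $(I-P)\bullet Y\le1/4$ on Γ. By (1.3), every ball in Γ has radius at most $1/(2m)$. Even for the largest ball, the expression $m^3/\epsilon^2$ is at least $4m^5$, and the expression in (1.1) is at least $m^2\ln(1+4m)$.

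**Example 6.3** Given $\lambda\in\mathbb R$ and any number of matrices $X_i$ with $\|X_i\|_2\le1$, consider the Lyapunov problem

$$\Gamma=\{Y:0\prec Y\preceq I,\ \ \lambda Y-X_i^TY-YX_i\succeq0\text{ for all }i\}.$$

Suppose that some $Z\succ0$ satisfies the Lyapunov inequalities even when each $X_i$ is replaced by an arbitrary matrix within spectral distance $\zeta\in(0,1]$ of it. Scale $Z$ so that $\|Z\|_2=1/2$, and let $\|S-I\|_F\le\theta:=\zeta/3$.

The matrix $\hat X_i=S^TX_iS^{-T}$ satisfies $\|\hat X_i-X_i\|_2\le2\theta/(1-\theta)\le\zeta$. Hence $Y=SZS^T$ satisfies

$$\lambda Y-X_i^TY-YX_i=S(\lambda Z-\hat X_i^TZ-Z\hat X_i)S^T\succeq0,\qquad0\prec Y\preceq\tfrac89I .$$

By Theorem 6.1, $O(m\zeta^{-2}\ln(2m/\zeta))$ cuts and Newton steps suffice.

## 7 A lower bound on the number of cuts

Our hard instances are centered at block diagonal matrices whose blocks have widely separated scales in an unknown order. To test whether a block has a given scale, an algorithm must first discover a long string of random signs. We encode the signs with orthonormal matrices of small spectral norm.

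**Lemma 7.1** *Let $g\ge64$ and $1\le n\le g^2/2$. There are orthonormal matrices $G_1,\dots,G_n\in\mathcal S^g$ of trace zero such that $\|G_a\|_2\le12/\sqrt g$ for all $a$, and*

$$\Big\|\sum_{a=1}^n\xi_aG_a\Big\|_2\le12\sqrt{n/g}\tag{7.1}$$

*for all but a fraction at most $e^{-g/2}$ of the vectors $\xi\in\{-1,1\}^n$.*

**Proof.** The matrices of trace zero in $\mathcal S^g$ form a space of dimension $d\ge g^2/2$. Let $G$ be a standard Gaussian element of this space. For a unit vector $u$, the variable $u^TGu$ is centered normal with variance at most one.

The unit sphere of $\mathbb R^g$ has a $1/4$-net with at most $9^g$ points, and $\|G\|_2$ is at most twice the maximum of $|u^TGu|$ over the net [19, Sections 4.2 and 4.4]. Thus

$$\Pr(\|G\|_2>6\sqrt g)\le2\cdot9^ge^{-9g/2}\le2e^{-2g}.$$

The Chernoff bound for a chi-square variable gives

$$\Pr(\|G\|_F<g/2)\le\Pr(\|G\|_F^2\le d/2)\le e^{-d/16}\le e^{-2g}.$$

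So a uniformly random unit element of the space has spectral norm above $12/\sqrt g$ with probability at most $e^{-g}$.

Choose an orthonormal system $G_1,\dots,G_n$ uniformly at random. Each $G_a$ is a uniform unit element, and so is $n^{-1/2}\sum_a\xi_aG_a$ for each fixed $\xi$. By the union bound and Markov's inequality, the conclusion fails with probability at most $ne^{-g}+e^{-g/2}<1$. □

Let $0<\epsilon/6\le\rho\le10^{-4}$. For an integer $J\ge1$, put

$$g=\lfloor m/J\rfloor,\qquad\gamma=160\rho,\qquad n=\Big\lfloor\min\Big\{\frac g{(24\gamma)^2},\frac{g^2}2\Big\}\Big\rfloor,\qquad t_\ell=\tfrac14(16J)^{1-\ell}\quad(1\le\ell\le J).$$

We shall choose $J$ so that

$$g\ge\max\{64,J\},\qquad t_J\ge1/\sqrt g,\qquad\epsilon\le24\rho t_J.\tag{7.2}$$

Fix matrices $G_a$ as in Lemma 7.1. Split the first $Jg$ coordinates into $J$ groups of size $g$. For $Y\in\mathcal S^m$, let $Y^{(j)}$ be its $j$th diagonal block, and put

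$$\tau_j(Y)=\operatorname{tr}Y^{(j)}/g,\qquad z_{ja}(Y)=G_a\bullet Y^{(j)}.$$

Draw a permutation $\pi$ of $\{1,\dots,J\}$ and signs $\xi_{\ell ja}$, for $1\le\ell,j\le J$ and $1\le a\le n$, all uniformly and independently. Let $Y^\epsilon$ be the block diagonal matrix whose block $\pi(\ell)$ is

$$t_\ell\Big(I+\gamma\sum_{a=1}^n\xi_{\ell,\pi(\ell),a}G_a\Big),$$

and which equals $I/4$ on the remaining $m-Jg$ coordinates. Call the draw *good* if the $J$ sign vectors used here satisfy (7.1). This has probability at least $1-Je^{-g/2}\ge0.99$. Define

$$\Gamma=\operatorname{conv}\{TYT:\ Y,T\in\mathcal S^m,\ \|Y-Y^\epsilon\|_F\le\epsilon,\ \|T-I\|_F\le\rho\},$$

and let $\mathcal R_\ell=\{\pi(\ell),\dots,\pi(J)\}$.

**Lemma 7.2** *Assume (7.2). For a good draw, Γ satisfies A1–A3 with congruence radius $\rho$. Moreover, for every $Y\in\Gamma$ and every $\ell$,*

$$\sum_{j\in\mathcal R_\ell}\tau_j(Y)\ge\frac{t_\ell}2,\tag{7.3}$$

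$$\xi_{\ell ja}z_{ja}(Y)\ge\frac\gamma2\Big(\tau_j(Y)-\frac{t_\ell}{4J}\Big)\qquad(j\in\mathcal R_\ell,\ 1\le a\le n),\tag{7.4}$$

$$\tau_j(Y)\le\frac{t_\ell}{4J}\qquad(j\in\mathcal R_\ell,\ j\ne\pi(\ell)).\tag{7.5}$$

**Proof.** By (7.1) and the choice of $n$, block $\pi(\ell)$ of $Y^\epsilon$ has its eigenvalues in $[t_\ell/2,3t_\ell/2]$. Also $\epsilon\le t_J/2\le1/8$. Hence every matrix in the ball of radius $\epsilon$ about $Y^\epsilon$ lies between $0$ and $I/2$, which gives A3. A1, A2 and the congruence radius are immediate from the definition of Γ.

Let $j=\pi(\ell)$. Each of $\tau_j$ and $z_{ja}$ has the form $Y\mapsto M\bullet Y$, where $M$ is supported on block $j$, $\|M\|_F\le1$ and $\|M\|_2\le12/\sqrt g$. Let $T=I+E$ and $F$ be symmetric, with $\|E\|_F\le\rho$ and $\|F\|_F\le\epsilon$. Then

$$T(Y^\epsilon+F)T-Y^\epsilon=(EY^\epsilon+Y^\epsilon E)+EY^\epsilon E+TFT .$$

Using (7.2), we bound the three contributions by

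$$\begin{aligned}
|M\bullet(EY^\epsilon+Y^\epsilon E)|&\le2\rho\|Y^\epsilon M\|_F\le3\rho t_\ell,\\
|M\bullet EY^\epsilon E|&\le\|M\|_2\operatorname{tr}(EY^\epsilon E)\le12\rho^2/\sqrt g\le\rho t_\ell,\\
|M\bullet TFT|&\le(1+\rho)^2\epsilon\le36\rho t_\ell .
\end{aligned}$$

Their sum is at most $40\rho t_\ell=\gamma t_\ell/4$. By convexity, every $Y\in\Gamma$ satisfies

$$|\tau_j(Y)-t_\ell|\le t_\ell/4,\qquad|z_{ja}(Y)-\gamma t_\ell\xi_{\ell ja}|\le\gamma t_\ell/4\qquad(j=\pi(\ell)).\tag{7.6}$$

This gives (7.3). For $j=\pi(\ell)$, the left side of (7.4) is at least $3\gamma t_\ell/4$ and the right side is at most $5\gamma t_\ell/8$.

If $j=\pi(\ell')$ with $\ell'>\ell$, then $t_{\ell'}\le t_\ell/(16J)$. Applying (7.6) at $\ell'$ gives (7.5), and also

$$\tfrac\gamma2\tau_j(Y)+|z_{ja}(Y)|\le\tfrac{15}8\gamma t_{\ell'}\le\frac{\gamma t_\ell}{8J}.$$

The last inequality implies (7.4). □

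We now specify the oracle. At a query $\hat Y$ it goes through stages $\ell=1,\dots,J$, and it stops as soon as it returns the normal of a violated inequality. Stage $\ell$ is as follows.

1. If (7.3) is violated, return it. Otherwise let $j$ be the smallest index in $\mathcal R_\ell$ with $\tau_j(\hat Y)\ge t_\ell/(2J)$.
2. For this $j$, inspect (7.4) for $a=1,\dots,n$ in order, and return the first violated inequality, if any.
3. Test whether $j=\pi(\ell)$. If not, return (7.5), which is violated. If so, the query passes the stage.

A query that passes all stages is answered by any fixed separation oracle for Γ. By Lemma 7.2, for a good draw this defines a valid oracle whose answer depends only on the query. Every point of Γ passes all stages. The stages themselves are defined for every draw.

**Lemma 7.3** *For any deterministic algorithm, the probability that one of its first $K$ queries passes all stages is at most $1/2+8K/(nJ^2)$.*

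**Proof.** Stop the run after $K$ queries, or at the first query that passes all stages. Let $V$ be the number of distinct signs inspected.

When a sign is inspected for the first time, it is uniform conditionally on $\pi$ and on the run so far. The right side of (7.4) is positive for the selected $j$, so at most one value of the sign satisfies the inequality. Each first inspection therefore ends the query with conditional probability at least $1/2$. It follows that $\mathbb EV\le2K$.

Now fix all the signs, and consider a permutation $\pi$ for which some query passes all stages. Let $U_\ell$ be the number of distinct indices tested in item 3 of stage $\ell$, up to and including the first positive test at that stage. Then $1\le U_\ell\le J-\ell+1$. Each test is preceded by the inspection of all $n$ signs of its pair $(\ell,j)$. Hence $V\ge n\sum_\ell U_\ell$.

The run depends on $\pi$ only through the outcomes of these tests. Indeed, stage $\ell$ is reached only after $\pi(1),\dots,\pi(\ell-1)$ have been found, and these determine $\mathcal R_\ell$. The vector $(U_1,\dots,U_J)$ therefore determines the run, and with it $\pi$. So $\pi\mapsto(U_1,\dots,U_J)$ is an injection into

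$$\prod_{\ell=1}^J\{1,\dots,J-\ell+1\}.$$

This set has $J!$ elements, and the coordinate sum on it is symmetric about $J(J+3)/4$. Thus at most half of all permutations give a passing query with $\sum_\ell U_\ell<J^2/4$.

The probability of a passing query is consequently at most $1/2+\Pr(V\ge nJ^2/4)$. Markov's inequality completes the proof. □

**Theorem 7.4** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $0<\epsilon/6\le\rho\le10^{-4}$, and put $\Lambda_0=\ln(2+\min\{\rho/\epsilon,m\})$. Suppose that a randomized algorithm makes at most $K$ oracle calls and outputs a point of Γ with probability at least $2/3$, on every instance that satisfies A1–A3 with ball radius $\epsilon$ and congruence radius $\rho$. Then*

$$K\ \ge\ c\min\Big\{m^2,\ \frac m{\rho^2}\cdot\frac{\Lambda_0}{\ln(2+\Lambda_0)}\Big\}.$$

**Proof.** Let $\kappa=\min\{\rho/\epsilon,m\}$, and let $J\ge1$ be the largest integer with

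$$(16J)^{J-1}\le\max\{1,\kappa^{1/4}\}.$$

Then $J\le1+\ln m$ and $t_J\ge m^{-1/4}/4$. Hence the first two conditions of (7.2) hold for large $m$. If $\kappa\le1$, then $t_J=1/4$ and the third condition reads $\epsilon\le6\rho$. If $\kappa>1$, it follows from $t_J\ge1/(4\kappa)\ge\epsilon/(4\rho)$.

By maximality, $J\ln(16(J+1))>\frac14\ln\kappa$. Together with $J\ge1$, this gives $J=\Omega(\Lambda_0/\ln(2+\Lambda_0))$.

Treat the output as one more query. On a random draw, some query passes all stages with probability at least $0.99\cdot\frac23=0.66$. Averaging Lemma 7.3 over the random choices of the algorithm gives $K+1\ge nJ^2/50$. Since $g\ge m/(2J)$ and $24\gamma\le1$,

$$nJ^2=\Omega\big(\min\{mJ/\rho^2,\ m^2\}\big).$$

For large $m$ the additive one is absorbed in the constant. □

**Remarks.** Let $m$ and $\rho$ be as in Theorem 7.4. If $\epsilon\ge m^{-O(1)}$, then $\Lambda_0$ has the same order as $\Lambda=\ln(2+\rho/\epsilon)$. If in addition $m\Lambda/\rho^2\le m^2$, Theorems 5.3 and 7.4 differ by a factor $O(\ln(2+\Lambda))=O(\ln\ln m)$. For $\rho=\epsilon/6$ and $\epsilon\ge m^{-1/2}$, they agree up to a constant. In that range no algorithm can have a bound better than $O(m/\epsilon^2)$ in terms of $m$ and $\epsilon$ alone, so any further improvement must involve a finer parameter such as $\rho$.

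## Conclusions

With a weighted barrier and congruence cuts, the analytic center cutting plane method solves SFP in $O(m\rho^{-2}\ln(2+\rho/\epsilon))$ Newton steps, given $\epsilon$ and a congruence radius $\rho$. Under the assumptions of [16] alone, a restarted version needs $O(m/\epsilon^2)$ steps and no parameters. These results concern the modified method, and we make no claim about the unmodified one. It remains open to remove the doubly logarithmic gap between our two bounds, and to determine the optimal dependence on $\rho$ and $\epsilon$ when (1.2) exceeds $m^2$.

## References

[1] D. S. Atkinson and P. M. Vaidya, "A cutting plane algorithm for convex programming that uses analytic centers", *Mathematical Programming*, 69 (1995) 1–43.

[2] A. Ben-Tal and A. Nemirovski, "Robust convex optimization", *Mathematics of Operations Research*, 23 (1998) 769–805.

[3] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, Philadelphia, 1994.

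[4] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory", *IEEE Transactions on Information Theory*, 63 (2017) 4709–4724.

[5] S. K. Chua, K.-C. Toh, and G. Zhao, "An analytic center cutting plane method with deep cuts for semidefinite feasibility problems", *Journal of Optimization Theory and Applications*, 123 (2004) 291–318.

[6] J.-L. Goffin, Z.-Q. Luo, and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization*, 6 (1996) 638–652.

[7] H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong, "An improved cutting plane method for convex optimization, convex-concave games, and its applications", *Proceedings of STOC*, 2020, 944–953.

[8] B. Kulis, M. A. Sustik, and I. S. Dhillon, "Low-rank kernel learning with Bregman matrix divergences", *Journal of Machine Learning Research*, 10 (2009) 341–376.

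[9] Y. T. Lee, A. Sidford, and S. C.-W. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization", *Proceedings of FOCS*, 2015, 1049–1065.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] Y. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier", *Mathematical Programming*, 69 (1995) 149–176.

[12] Y. Nesterov and J.-P. Vial, "Homogeneous analytic center cutting plane methods for convex problems and variational inequalities", *SIAM Journal on Optimization*, 9 (1999) 707–728.

[13] A. B. J. Novikoff, "On convergence proofs on perceptrons", *Proceedings of the Symposium on the Mathematical Theory of Automata*, 12 (1962) 615–622.

[14] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", preprint, arXiv:2612.37288, 2026.

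[15] M. R. Oskoorouchi and J.-L. Goffin, "The analytic center cutting plane method with semidefinite cuts", *SIAM Journal on Optimization*, 13 (2003) 1029–1053.

[16] J. Sun, K.-C. Toh, and G. Zhao, "An analytic center cutting plane method for semidefinite feasibility problems", *Mathematics of Operations Research*, 27 (2002) 332–346.

[17] K.-C. Toh, G. Zhao, and J. Sun, "A multiple-cut analytic center cutting plane method for semidefinite feasibility problems", *SIAM Journal on Optimization*, 12 (2002) 1126–1146.

[18] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets", *Mathematical Programming*, 73 (1996) 291–341.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
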